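# Sharp worst-case errors of multivariate least squares and Hermite least squares under a fill-distance condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the recent error bounds of Li, Niu and Zhou for multivariate polynomial least squares can be improved under their hypotheses. Let $K\subset\mathbb R^d$ be a convex body. We take the worst case over the unit ball of $C^m(K)$ and over all $M$-point sets with fill distance at most $c_Kn^{-2}$, where the degree $n$ is large, $M$ is at least a large multiple of $n^{2d}$, and $M$ grows at most polynomially in $n$. When only function values are sampled, the $C^0$ and $C^1$ errors have exact orders $\kappa_n\sqrt M\,n^{-m}$ and $\kappa_n\sqrt M\,n^{2-m}$. When first derivatives are also sampled, the $C^1$ error has exact order $\kappa_n\sqrt M\,n^{1-m}$. Here $n^d\kappa_n$ is the $L^2$–$L^\infty$ Nikolskii constant of $K$. Hence these three known bounds, including the factor $\sqrt M$, are sharp if and only if $K$ has a vertex, as every polytope does. In contrast, the known $C^0$ bound with derivative samples improves by a factor $n^2$ for $d\ge3$, which is optimal if $K$ has a vertex, and by $n^2/\sqrt{\log n}$ for $d=2$. The extremal sampling sets contain clusters of points along one chord of $K$.

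## 1 Introduction

We study the accuracy that polynomial least squares can guarantee when only the number and the fill distance of the sampling points are known. Let $K\subset\mathbb R^d$, $d\ge1$, be a compact convex set with nonempty interior, and let $\mathcal P_{d,n}$ be the polynomials of total degree at most $n$. Write $\|\cdot\|_\lambda$ for the $L^\lambda(K)$ norm, and put $|u|_0=\|u\|_\infty$ and $|u|_1=\sup_K|\nabla u|$. Fix any constant $B_K$ for which the Markov inequality
$$|p|_1\le B_Kn^2|p|_0,\qquad p\in\mathcal P_{d,n},\quad n\ge1,$$
holds, and set $c_K=(2B_K)^{-1}$. Let $\mathcal A_{n,M}$ be the family of sets $A\subset K$ of $M$ distinct points with
$$\sup_{x\in K}\min_{a\in A}|x-a|\le c_Kn^{-2}.\tag{1}$$

The data at a point are either $\mathcal S_0u=u$ or $\mathcal S_1u=(u,\nabla u)$. For $s\in\{0,1\}$ define
$$\|u\|_{A,s}^2=\sum_{a\in A}|\mathcal S_su(a)|^2,\qquad \mathcal L_{A,s}f=\operatorname*{arg\,min}_{p\in\mathcal P_{d,n}}\|f-p\|_{A,s}.$$
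For an integer $m\ge1$, let $C^m(K)$ consist of the restrictions to $K$ of functions on $\mathbb R^d$ with bounded continuous derivatives up to order $m$, with the quotient norm. The problem is to find the order of
$$E_{s,r}(n,M)=\sup_{A\in\mathcal A_{n,M}}\ \sup_{\|f\|_{C^m(K)}\le1}|f-\mathcal L_{A,s}f|_r,\qquad s,r\in\{0,1\}.$$

Li, Niu and Zhou [1] compute $\mathcal L_{A,s}$ by an Arnoldi process and use it to approximate manifold-valued data. They prove the four upper bounds in the table below and leave open whether the factor $\sqrt M$ is sharp. For function values, this factor goes back to Calvi and Levenberg [2]. Zhu and Nakatsukasa [3] give related upper bounds for Vandermonde with Arnoldi, and the role of the Christoffel function in least squares is well known [4]. Maran and Szepesvári [5] study how the Lebesgue constant of a least-squares projection depends on the sampling measure. A large Lebesgue constant does not settle our problem. The data that realize it may oscillate on scales below $1/n$, where a function in the unit ball of $C^m$ cannot oscillate with amplitude $n^{-m}$.

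The closest lower bounds we know concern Steklov's problem on the size of orthonormal polynomials for measures bounded below. Rakhmanov [6] obtained nearly sharp growth by adding point masses to a background measure. Aptekarev, Denisov and Tulyakov [7] removed the remaining logarithms by a different method. We borrow the idea of placing masses at the zeros of a peaked polynomial; see also [7, Theorem 2.1]. Our choice of masses is adapted from the extrapolation designs of Hoel and Levine [8]. These works are univariate and involve no derivative data.

In this paper the answer is expressed through
$$N_n=\sup_{0\ne p\in\mathcal P_{d,n}}\frac{\|p\|_\infty}{\|p\|_2},\qquad\kappa_n=n^{-d}N_n .$$
For fixed $\gamma>2d$, large $n$ and $C_*n^{2d}\le M\le n^\gamma$, with $C_*$ a sufficiently large constant, we prove the following.

| Data | Error | Upper bound in [1] | Worst-case order |
|---|---|---|---|
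| values | $C^0$ | $\sqrt M\,n^{-m}$ | $\kappa_n\sqrt M\,n^{-m}$ |
| values | $C^1$ | $\sqrt M\,n^{2-m}$ | $\kappa_n\sqrt M\,n^{2-m}$ |
| values and gradients | $C^1$ | $\sqrt M\,n^{1-m}$ | $\kappa_n\sqrt M\,n^{1-m}$ |
| values and gradients | $C^0$ | $\sqrt M\,n^{1-m}$ | $\sqrt M\,n^{-1-m}$, if $d\ge3$ and $K$ has a vertex |

The upper estimates use familiar arguments. The main contribution is the lower bound, which holds on every convex body, covers Hermite data, and loses no logarithm at the critical size $M\asymp n^{2d}$. Section 2 collects the polynomial inequalities we need. Section 3 constructs a polynomial that is very large at one boundary point but oscillates with bounded amplitude in the middle of a chord. Section 4 forces least squares to nearly reproduce this polynomial from its oscillating part, and derives the exact orders and convergence thresholds. Section 5 transfers the lower bounds to manifolds.

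The constants in $\lesssim$, $\gtrsim$, $\asymp$, and generic constants $c,C$, may depend on $K,B_K,m,\gamma$ and on the fixed parameters $\sigma,L$ below. They do not depend on $n$, $M$ or $A$.

## 2 Polynomial inequalities on a convex body

For a unit vector $\xi$ let $\ell_\xi(x)=\xi\cdot x-\min_{z\in K}\xi\cdot z$. Dubiner's metric on $K$ is
$$\rho(x,y)=\max_{|\xi|=1}\Big|\sqrt{\ell_\xi(x)}-\sqrt{\ell_\xi(y)}\Big|\le|x-y|^{1/2}.$$
Let $B(x,\delta)=\{y\in K:\rho(x,y)\le\delta\}$, with volume $|B(x,\delta)|$. Since $(\sqrt\alpha-\sqrt\beta)^2$ is convex in $(\alpha,\beta)$, the function $\rho^2$ is convex on $K\times K$.

**Theorem 1** (Dai and Prymak [9, Theorems 2.1–2.3 and (3.4)]). *Let $x,y\in K$.*

*(i) $|p(x)-p(y)|\lesssim n\rho(x,y)\|p\|_\infty$ for $p\in\mathcal P_{d,n}$.*

*(ii) For $k>0$ there is a polynomial $P_{k,x}$ of degree at most $k$ with $P_{k,x}(x)=1$ and $0\le P_{k,x}\le Ce^{-c\sqrt{k\rho(x,\cdot)}}$ on $K$.*

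*(iii) $|B(x,\lambda\delta)|\lesssim\lambda^{2d}|B(x,\delta)|$ for $\lambda\ge1$ and $\delta>0$.*

In (ii), a noninteger $k$ is rounded down, and $P_{k,x}=1$ if $k<1$. Summing over dyadic annuli and using (iii) gives, for each fixed $c>0$,
$$\int_Ke^{-c\sqrt{k\rho(x,y)}}\,dx\lesssim|B(y,1/k)|.\tag{2}$$
Put $v(x)=|B(x,1/n)|$. By (iii), $v(x)\asymp v(y)$ whenever $\rho(x,y)\lesssim1/n$.

Fix a maximal subset $A_0\subset K$ with mutual Euclidean distances at least $c_Kn^{-2}$. It satisfies (1) and has $\asymp n^{2d}$ points. Parts (a) and (b) below are inequalities of Marcinkiewicz–Zygmund type. We include a proof in order to keep the constant $c_K$ of [1].

**Lemma 2.** *Let $p\in\mathcal P_{d,n}$, let $A$ satisfy (1), and let $s\in\{0,1\}$. Then:*

*(a) $\|p\|_2\lesssim n^{-d}\|p\|_{A,0}$;*

*(b) $\|p\|_{A_0,s}\lesssim n^{d+2s}\|p\|_2$;*

*(c) $\inf_{\partial K}v=\inf_Kv\asymp N_n^{-2}$;*

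*(d) $\|p\|_\infty\lesssim N_n^{2/\lambda}\|p\|_\lambda$, uniformly in $\lambda\ge2$.*

*Proof.* Let $q$ have degree at most $1.1n$, and let $|q(x^*)|=\|q\|_\infty$. By Theorem 1(i), $|q|\ge\frac34\|q\|_\infty$ on a ball $B^*=B(x^*,c/n)$.

By (1), there are $\gtrsim n^{2d}v(x^*)$ points of $A$ within Euclidean distance $c_Kn^{-2}$ of $B^*$. At these points the Markov inequality gives $|q|\ge(\frac34-\frac{1.21}2)\|q\|_\infty\ge\frac18\|q\|_\infty$. Both there and on $B^*$ we have $v\asymp v(x^*)$. Therefore
$$\|q\|_\infty^2\lesssim\int_K\frac{q(y)^2}{v(y)}\,dy,\qquad\|q\|_\infty^2\lesssim n^{-2d}\sum_{a\in A}\frac{q(a)^2}{v(a)}.\tag{3}$$

Take $q=pP_{n/10,x}$. Then $p(x)=q(x)$ and $\nabla p(x)=\nabla q(x)-q(x)\nabla P_{n/10,x}(x)$, so $|\mathcal S_sp(x)|\lesssim n^{2s}\|q\|_\infty$. Integrating the second inequality of (3) over $x$ and using (2) proves (a).

The open Euclidean balls of radius $c_Kn^{-2}/2$ about the points of $A_0$ are disjoint. Each meets $K$ in a set of volume $\gtrsim n^{-2d}$ and $\rho$-diameter $\lesssim1/n$. Hence (2) gives
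$$\sum_{x\in A_0}P_{n/10,x}(y)^2\lesssim n^{2d}v(y).$$
Summing the first inequality of (3) over $x\in A_0$ proves (b).

The same inequality gives $N_n^2\inf_Kv\lesssim1$. Conversely, $1\le N_n^2\|P_{n,x}\|_2^2\lesssim N_n^2v(x)$ for all $x$. The convexity of $\rho^2$ and the Brunn–Minkowski inequality show that $v^{1/d}$ is concave, so its infima over $K$ and $\partial K$ agree. This proves (c).

Finally, take $q=p$. Then $\|p\|_\lambda\ge\frac34|B^*|^{1/\lambda}\|p\|_\infty$, and (d) follows from (c). ∎

By (a), the operators $\mathcal L_{A,s}$ are well defined.

**Definition.** A *vertex* of $K$ is a boundary point whose normal cone has nonempty interior.

Ditzian and Prymak [10, Theorems 4.2, 4.3, 4.5 and 4.6] proved that
$$n^{(d+1)/2}\lesssim N_n\lesssim n^d.\tag{4}$$
They also proved that $N_n\asymp n^{(d+1)/2}$ if $K$ is a union of balls of a fixed radius, for instance if $\partial K$ is $C^2$, and that $N_n\asymp n^d$ if $K$ has a vertex. The last statement has a converse.

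**Lemma 3.** *If $K$ has no vertex, then $\kappa_n\to0$.*

*Proof.* Let $Z_\delta(x)=\delta^{-2}(B(x,\delta)-x)$. By Lemma 2(c), we must show that $|Z_\delta(x)|\to\infty$ uniformly in $x$ as $\delta\to0$.

By the convexity of $\rho^2$, these sets are convex and increase as $\delta$ decreases. For $x'\in B(x,\delta_0)$ and $\delta\le2\delta_0$ we thus have
$$|Z_\delta(x')|\ge|Z_{2\delta_0}(x')|\ge4^{-d}|Z_{\delta_0}(x)|.$$
By compactness, it suffices to prove divergence at each fixed $x$. For this it suffices that the convex set $\bigcup_\delta Z_\delta(x)$, which has interior points, be unbounded.

Let $\Xi=\{\xi:|\xi|=1,\ \ell_\xi(x)=0\}$. Since $x$ is not a vertex, some unit vector $z_1$ is orthogonal to $\Xi$. Choose $z_0$ with $|z_0|\le\frac12$ and $x+z_0\in\operatorname{int}K$. Let $z=z_0+\lambda z_1$ with $\lambda\in\mathbb R$ arbitrary.

Then $0<\xi\cdot z<1$ on an open neighbourhood of $\Xi$ in the sphere. Outside this neighbourhood, $\ell_\xi(x)$ has a positive lower bound. In both regions, for small $\delta$, the point $y=x+\delta^2z$ satisfies $\ell_\xi(y)\ge0$ and $|\sqrt{\ell_\xi(y)}-\sqrt{\ell_\xi(x)}|\le\delta$. Hence $z\in Z_\delta(x)$, and the union contains a line. ∎

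## 3 Construction of the extremal polynomial

By Lemma 2(c), choose $x_0\in\partial K$ with $v(x_0)\lesssim N_n^{-2}$. Choose an affine function $\ell$ with $\ell(x_0)=0$ and $\ell(K)=[0,1]$, and a point $x_1\in K$ with $\ell(x_1)=1$. Put $e=x_1-x_0$ and $x_t=x_0+te$. Although these choices depend on $n$, we have uniformly
$$|e|\asymp|\nabla\ell|\asymp1,\qquad\rho(x_0,x_t)\gtrsim\sqrt t,\qquad\|\phi\circ\ell\|_2\lesssim\|\phi\|_{L^2[0,1]}.$$
The part of a gradient not determined by the restriction to the chord is
$$T\Phi(t)=\nabla\Phi(x_t)-\big(e\cdot\nabla\Phi(x_t)\big)\nabla\ell .$$
Note that $T(\phi\circ\ell)=0$.

### 3.1 Extension from a chord

The next lemma extends a peaked univariate polynomial to $K$ with an $L^2$ norm of the smallest possible order. It is essential that the degree does not increase.

**Lemma 4.** *Let $\sigma\ge d+1$ and $\varepsilon>0$. Suppose $\phi\in\mathcal P_{1,n}$ satisfies $|\phi(t)|\le(1+n\sqrt t)^{-\sigma}$ on $[0,1]$. Then there is $\Phi\in\mathcal P_{d,n}$ such that, for $t\in[0,1]$,*
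$$\Phi(x_t)=\phi(t),\qquad|T\Phi(t)|\le\varepsilon n^2(1+n\sqrt t)^{-\sigma-3/2},\qquad\|\Phi\|_2\le C_\varepsilon N_n^{-1}.$$

*Proof.* Let $\nu=\lceil\sigma\rceil$. For $h\in\mathcal P_{1,n}$ and $1\le k\le\infty$ put
$$[h]_k=\max_{0\le t\le1}(k^{-1}+\sqrt t)^\sigma|h(t)|.$$
This quantity is nonincreasing in $k$. In the first two steps, $k$ is an integer with $1\le k\le n/2$.

*Step 1: lowering the degree.* We construct $H_kh\in\mathcal P_{1,n}$ with
$$\deg(h-H_kh)\le n-k,\qquad[H_kh]_k\lesssim[h]_\infty.\tag{5}$$
Substitute $t=\sin^2(\theta/2)$, so that $h$ becomes an even trigonometric polynomial $\tilde h$ of degree at most $n$. Let $|\theta|$ denote the distance to $2\pi\mathbb Z$; then $\sqrt t\asymp|\theta|$.

Fix a real smooth function $\psi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set
$$\Psi(\theta)=\sum_j\psi\Big(\frac{j-n}k\Big)e^{\mathrm ij\theta},\qquad\widetilde{H_kh}(\theta)=\frac1\pi\operatorname{Re}\int_{-\pi}^\pi\tilde h(y)\Psi(\theta-y)\,dy.$$
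This operation multiplies the coefficient of $\cos j\theta$ by $\psi((j-n)/k)$, which gives the degree bound. Summation by parts gives $|\Psi(\theta)|\lesssim k(1+k|\theta|)^{-\sigma-2}$.

All frequencies of $\Psi$ exceed $n-2k$, and $\tilde h$ has no frequency above $n$. The integral is therefore unchanged if the factor $(1-e^{-2\mathrm iky})^\nu$ is inserted. We have
$$|\tilde h(y)|\,|1-e^{-2\mathrm iky}|^\nu\lesssim[h]_\infty(k^{-1}+|y|)^{-\sigma}.$$
Together with $k^{-1}+|\theta|\le(k^{-1}+|y|)(1+k|\theta-y|)$, this proves (5).

*Step 2: localizing factors.* Let $Q_k=1-(1-P^2)^\nu$ with $P=P_{k/(2\nu),x_0}$. Its degree is at most $k$. The Markov inequality gives $|1-P(x_t)|\lesssim k^2t$ and $|\nabla Q_k|\lesssim k^2P$. Also $|Q_k|\lesssim P^2$. By Theorem 1 and (2),
$$\begin{gathered}|1-Q_k(x_t)|\lesssim\min(1,k\sqrt t)^\sigma,\qquad|TQ_k(t)|\lesssim k^2(1+k\sqrt t)^{-3/2},\\ \|Q_k\|_2\lesssim(n/k)^dN_n^{-1}.\end{gathered}\tag{6}$$

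*Step 3: iteration.* Let $0<\eta\le\frac14$. Put $k_i=\lceil\eta^in\rceil$ for $0\le i\le i_*$, where $i_*$ is the last index with $\eta^{i_*}n\ge1$. Starting from $h_0=\phi$, define
$$\phi_i=h_{i-1}-H_{k_i}h_{i-1},\qquad h_i(t)=h_{i-1}(t)-\phi_i(t)Q_{k_i}(x_t),\qquad1\le i\le i_*.$$
Then
$$\Phi=h_{i_*}\circ\ell+\sum_{i=1}^{i_*}(\phi_i\circ\ell)\,Q_{k_i}$$
has degree at most $n$ and satisfies $\Phi(x_t)=\phi(t)$.

On the chord, $h_i=(1-Q_{k_i})h_{i-1}+Q_{k_i}H_{k_i}h_{i-1}$. By (5) and (6), $[h_i]_{k_i}\le C_0[h_{i-1}]_\infty$ with $C_0$ independent of $\eta$. Since $[h_0]_n\le n^{-\sigma}$, we obtain
$$[h_i]_{k_i}\le C_0^in^{-\sigma},\qquad[\phi_i]_{k_{i-1}}\lesssim C_0^{i-1}n^{-\sigma}.$$
In particular, $|\phi_i|\lesssim(C_0\eta^\sigma)^{i-1}$ and $|h_{i_*}|\lesssim(C_0\eta^\sigma)^{i_*}$ on $[0,1]$. By (4), $1\lesssim\eta^{-(i_*+1)d}N_n^{-1}$. Hence
$$\|\Phi\|_2\lesssim\eta^{-d}N_n^{-1}\sum_{i\ge0}(C_0\eta^{\sigma-d})^i .$$

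We also have $|\phi_i(t)|\lesssim C_0^{i-1}(1+n\sqrt t)^{-\sigma}$ and
$$k_i^2(1+k_i\sqrt t)^{-3/2}\le(k_i/n)^{1/2}n^2(1+n\sqrt t)^{-3/2}.$$
Since $T\Phi=\sum_i\phi_i\,TQ_{k_i}$, it follows that
$$|T\Phi(t)|\lesssim\eta^{1/2}n^2(1+n\sqrt t)^{-\sigma-3/2}\sum_{i\ge0}(C_0\eta^{1/2})^i .$$
The implied constants do not depend on $\eta$. A sufficiently small $\eta=\eta(\varepsilon)$ proves the lemma. ∎

### 3.2 A peaked polynomial with real zeros

Fix $s\in\{0,1\}$, put $b=\frac34-s$, and consider the Jacobi polynomial
$$g(t)=\sqrt n\,P_n^{(1/4-s,\,-3/4)}(1-2t),$$
with zeros $0<z_1<\dots<z_n<1$. We use the following classical estimates [11, (4.21.7), Theorems 7.32.2 and 8.9.1]. For fixed $k\ge0$ and $t\in[0,1]$,
$$\begin{gathered}|g^{(k)}(t)|\lesssim n^k(n^{-1}+\sqrt t)^{-b-k}(n^{-1}+\sqrt{1-t})^{1/4-k},\\ g(0)\asymp n^b,\qquad|g'(z_j)|\gtrsim\frac{n^2}j\Big(\frac nj\Big)^b.\end{gathered}\tag{7}$$
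Write $z_j=\sin^2(\theta_j/2)$, with $\theta_0=0$ and $\theta_{n+1}=\pi$. Then $\theta_{j+1}-\theta_j\asymp1/n$ for $0\le j\le n$ [12, Theorem 9.22]. Consequently
$$z_j\asymp\frac{j^2}{n^2},\qquad z_{j+1}-z_j\lesssim\frac j{n^2},\qquad|z_j-z_l|\asymp\frac{|j-l|(j+l)}{n^2}\quad\text{if }l\le n/2.\tag{8}$$

Fix an integer $L\ge1$. Let $n$ be large, and let $J$ be an integer with $L<J\le n^{1/(8d)}$. All constants below are independent of $J$. We move the first $L$ zeros of $g$ to the points $\zeta_i=(z_{iJ}+z_{iJ+1})/2$ and define
$$u(t)=g(t)\prod_{i=1}^L\frac{t-\zeta_i}{t-z_i},\qquad w=u^{(s)},\qquad R=n^{3/4}J^{2L}.$$
For $1\le j\le n$ put
$$G_j=\Big(\frac nj\Big)^{3/4}\Big(1+\frac Jj\Big)^{2L},\qquad D_j=1+\sum_{i=1}^L\frac J{1+|j-iJ|}.$$
Both change by a bounded factor when $j$ changes by $O(1)$. Moreover,
$$\sum_j\frac{D_j}{jG_j}\lesssim1,\qquad\sum_j\frac{D_j}{j^{3/2}}\lesssim1,\qquad\sum_j\frac{G_j^2}j\lesssim R^2.\tag{9}$$
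Indeed, the first sum is at most $n^{-3/4}\sum_jD_jj^{-1/4}\lesssim1+n^{-3/4}J\log n$. In the second, $D_j\lesssim1$ unless $|j-iJ|<J/2$ for some $i$, and those indices contribute $O(J^{-1/2}\log J)$. The third follows from $G_j\lesssim Rj^{-3/4}$.

**Lemma 5.** *The polynomial $w$ has $n-s$ simple zeros $y_1<\dots<y_{n-s}$ in $(0,1)$, and*
$$y_j\asymp\frac{j^2}{n^2},\qquad|w(0)|\asymp n^sR,\qquad\beta_j:=\frac1{y_j|w'(y_j)|}\lesssim n^{-s}\frac{D_j}{jG_j}.$$

*Proof.* Let $h$ be any polynomial whose zeros are real and simple. Let $t'<t''$ be consecutive zeros, and let $y$ be the critical point between them. Put $\Delta=t''-t'$ and $\mu=\min(|h'(t')|,|h'(t'')|)$. Then
$$\Big|h\Big(\frac{t'+t''}2\Big)\Big|\ge\frac{\mu\Delta}4,\qquad|h''(y)|\ge\frac{2\mu}\Delta.\tag{10}$$
The first inequality holds because $|h(t)|/((t-t')(t''-t))$ is log-concave on $[t',t'']$, with end values at least $\mu/\Delta$. For the second, $|h|$ is maximal on this interval at $y$, and
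$$|h''(y)|=|h(y)|\sum_{h(z)=0}(y-z)^{-2}\ge8|h(y)|/\Delta^2.$$

Let $t_1<\dots<t_n$ be the zeros of $u$. Each $t_j$ is either some $z_l$ with $l>L$ and $|l-j|\le L$, or some $\zeta_i$ with $|iJ-j|\le L$. By (8), $t_j\asymp j^2/n^2$ and $t_{j+1}-t_j\lesssim j/n^2$. We claim that
$$|u'(t_j)|\gtrsim\frac{n^2}j\Big(\frac jn\Big)^s\frac{G_j}{D_j}.\tag{11}$$

Suppose first that $t_j=z_l$. By (8),
$$\frac{|z_l-\zeta_i|}{z_l-z_i}\gtrsim\Big(1+\frac Jl\Big)^2\,\frac{1+|l-iJ|}{l+J}.$$
The last fraction is always $\gtrsim1/D_l$. It is $\gtrsim1$ unless $|l-iJ|<J/2$, which happens for at most one $i$. Multiplying over $i$ and using (7) gives (11).

Suppose next that $t_j=\zeta_i$. By (7), (8) and (10), $|g(\zeta_i)|\gtrsim(n/J)^b$. Also $\zeta_i-z_l\lesssim J^2/n^2$ for $l\le L$, and $|\zeta_i-\zeta_l|\gtrsim J^2/n^2$ for $l\ne i$. Thus $|u'(\zeta_i)|\gtrsim(n/J)^{b+2}$. This is (11), because here $j\asymp D_j\asymp J$.

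If $s=0$, then $y_j=t_j$. If $s=1$, then $y_j\in(t_j,t_{j+1})$, and we apply (10) to $u$. In both cases $|w'(y_j)|\gtrsim n^{s+2}G_j/(jD_j)$, which gives the bound for $\beta_j$.

Finally, $|u(0)|=g(0)\prod_i\zeta_i/z_i\asymp n^bJ^{2L}$ and $|u'(0)/u(0)|=\sum_j1/t_j\asymp n^2$. Hence $|w(0)|\asymp n^{b+2s}J^{2L}=n^sR$. ∎

Let $I=[\frac13,\frac23]$ and define the weights
$$\mu_j=\frac{D_j}{jG_j\,(1+G_jj^{-1/2})},\qquad1\le j\le n-s.$$
By (9) and Lemma 5,
$$\sum_j\mu_j\lesssim1,\qquad\sum_j\mu_j\frac{G_j^2}j\lesssim1,\qquad\sum_j\frac{\beta_j^2}{\mu_j}\lesssim n^{-2s},\qquad\sum_j\beta_j\lesssim n^{-s}.\tag{12}$$

**Lemma 6.** *Every $q\in\mathcal P_{1,n-s}$ satisfies*
$$|q(0)|+|q(y_1)|\lesssim R\Big(\sum_j\mu_jq(y_j)^2+\int_Iq^2\Big)^{1/2}.$$

*Proof.* The bound for $q(y_1)$ follows from $\mu_1\gtrsim R^{-2}$. For $q(0)$, we use $\deg q\le\deg w$ to write
$$\frac{q(t)}{w(t)}=c_\infty+\sum_j\frac{q(y_j)}{w'(y_j)(t-y_j)},\qquad\frac1{w(t)}=\sum_j\frac1{w'(y_j)(t-y_j)},\tag{13}$$
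with a constant $c_\infty$. Put $Z=\sum_j\beta_j|q(y_j)|$. Then $|q(0)|\le|w(0)|(|c_\infty|+Z)$.

Boole's identity (see [13]) states that, for positive $a_j$ and $\lambda$, the set where $|\sum_ja_j/(t-y_j)|>\lambda$ has measure $2\sum_ja_j/\lambda$. Splitting by sign, its measure is at most $4\sum_j|a_j|/\lambda$ for real $a_j$.

Apply this to both sums in (13), noting that $1/|w'(y_j)|\le\beta_j$. Outside a set of measure at most $\frac29$, their moduli are at most $36Z$ and $36\sum_j\beta_j\lesssim n^{-s}$, respectively. Hence $|c_\infty|\lesssim n^{-s}|q(t)|+Z$ on a subset of $I$ of measure at least $\frac19$. Integrating over this subset gives
$$|c_\infty|\lesssim n^{-s}\Big(\int_Iq^2\Big)^{1/2}+Z.$$
By Cauchy–Schwarz and (12), $Z\lesssim n^{-s}(\sum_j\mu_jq(y_j)^2)^{1/2}$. Since $|w(0)|\asymp n^sR$, the lemma follows. ∎

### 3.3 The multivariate polynomial and the target function

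Fix a smooth function $\chi$ supported in $[\frac14,\frac34]$ and equal to $1$ on $I$. The target function is
$$f_*=(\chi u)\circ\ell .$$
On the support of $\chi$, the rational function $u/g$ has bounded derivatives of each fixed order. Thus (7) gives
$$\|f_*\|_{C^k(K)}\lesssim n^k,\qquad0\le k\le m.\tag{14}$$

**Lemma 7.** *Let $0<\varepsilon<1$ and $n\ge\varepsilon^{-2}$. There is $U\in\mathcal P_{d,n}$ with $U(x_t)=u(t)$ such that:*

*(a) $\|f_*-U\|_{A_0,s}\le n^s(Cn^d+C_\varepsilon R/\kappa_n)$;*

*(b) $|\mathcal S_s(f_*-U)(x_{y_j})|\le C\varepsilon n^sG_jj^{-1/2}$ for $1\le j\le n-s$;*

*(c) $|\mathcal S_s(f_*-U)(x_t)|\le C\varepsilon n^s$ for $t\in I$.*

*Here $C$ does not depend on $\varepsilon$.*

*Proof.* Expanding the product that defines $u$ gives
$$u=\sum_{S\subset\{1,\dots,L\}}u_S,\qquad u_S(t)=g(t)\prod_{i\in S}\frac{z_i-\zeta_i}{t-z_i}.$$
These polynomials satisfy
$$|u_S(t)|\lesssim n^bJ^{2|S|}(1+n\sqrt t)^{-b-2|S|},\qquad0\le t\le1.\tag{15}$$
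For $t\ge2z_L$ this follows directly from (7) and (8). For $t\le2z_L$, the quotient $g(t)/\prod_{i\in S}(t-z_i)$ is a divided difference of $g$ of order $|S|$, so it is $O(n^{b+2|S|})$ by (7).

For $|S|\le d$ set $U_S=u_S\circ\ell$. For $|S|>d$ let $U_S$ be the extension of $u_S$ given by Lemma 4, after scaling, with $\sigma=b+2|S|$. Put $U=\sum_SU_S$.

To prove (a), we use Lemma 2(b) in three cases.

- Let $S=\emptyset$. By (7), $\|g^{(k)}\|_{L^2[0,1]}\lesssim n^k$ for $0\le k\le s$. Applying the function-value case of Lemma 2(b) to each $g^{(k)}\circ\ell$ gives $\|U_S\|_{A_0,s}\lesssim n^{d+s}$.
- Let $1\le|S|\le d$. Since $b+2|S|>1$, (15) gives $\|u_S\|_{L^2[0,1]}\lesssim n^{b-1}J^{2d}\le n^{-s}$. Hence $\|U_S\|_{A_0,s}\lesssim n^{d+s}$.
- Let $|S|>d$. By Lemma 4, $\|U_S\|_{A_0,s}\le C_\varepsilon n^{d+2s+b}J^{2L}/N_n=C_\varepsilon n^sR/\kappa_n$.

Also $\|f_*\|_{A_0,s}\lesssim n^{d+s}$ by (14). This proves (a).

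On the chord, $(f_*-U)(x_t)=(\chi(t)-1)u(t)$. If $s=0$, the left sides of (b) and (c) therefore vanish. Let $s=1$. Then
$$\nabla(f_*-U)(x_t)=\big(\chi'u+(\chi-1)u'\big)(t)\,\nabla\ell-TU(t).$$
At $t=y_j$ we have $u'(t)=0$ and $1+n\sqrt t\asymp j$. Summing (15) and the bounds of Lemma 4 over $S$ gives
$$|u(y_j)|\lesssim\frac jnG_j,\qquad|TU(y_j)|\lesssim\varepsilon n^2j^{-3/2}\,\frac jnG_j .$$
Since $\varepsilon n^2j^{-3/2}\ge1$, this proves (b). For $t\in I$ only $TU(t)$ remains, and the same bounds give $|TU(t)|\lesssim\varepsilon\sqrt n$. This proves (c). ∎

## 4 The worst-case error analysis

### 4.1 Upper bounds

We use the simultaneous approximation theorem of Bagby, Bos and Levenberg [14, Theorem 1] in the following form. If $\|f\|_{C^m(K)}\le1$, there is $p^*\in\mathcal P_{d,n}$ with $|f-p^*|_r\lesssim n^{r-m}$ for $r=0,1$.

**Theorem 8.** *Let $m\ge1$ and $n\ge2$, and suppose $\mathcal A_{n,M}$ is nonempty. For $(s,r)\ne(1,0)$,*
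$$E_{s,r}(n,M)\lesssim\kappa_n\sqrt M\,n^{2r-s-m}.$$
*Moreover,*
$$E_{1,0}(n,M)\lesssim\begin{cases}\kappa_n^{1-2/d}\sqrt M\,n^{-1-m},&d\ge3,\\ \sqrt{M\log n}\;n^{-1-m},&d=2.\end{cases}$$

*Proof.* Put $p=\mathcal L_{A,s}(f-p^*)$, so that $f-\mathcal L_{A,s}f=(f-p^*)-p$. Since $\mathcal L_{A,s}$ is an orthogonal projection,
$$\|p\|_{A,s}\le\|f-p^*\|_{A,s}\lesssim\sqrt M\,n^{s-m}.$$
Apply Lemma 2(a) to $p$ and, if $s=1$, to its partial derivatives. This gives
$$\|p\|_{H^s(K)}\lesssim X:=n^{-d}\sqrt M\,n^{s-m}.$$
Thus $|p|_s\lesssim N_nX$. For $s=0$, the Markov inequality also gives $|p|_1\lesssim n^2N_nX$.

Now let $(s,r)=(1,0)$. If $d\ge3$, Lemma 2(d) and the Sobolev inequality with $\lambda=2d/(d-2)$ give $|p|_0\lesssim N_n^{1-2/d}X$. If $d=2$, use $\|p\|_\lambda\lesssim\sqrt\lambda\,\|p\|_{H^1(K)}$ with $\lambda=2+\log n$. By Lemma 2(d) and (4), $|p|_0\lesssim\sqrt{\log n}\,X$.

Condition (1) forces $M\gtrsim n^{2d}$, so in every case $|f-p^*|_r$ is absorbed by the bound for $|p|_r$. ∎

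### 4.2 Lower bounds

**Theorem 9.** *Let $m\ge1$ and $\gamma>2d$. There are constants $C_*$ and $n_*$ with the following property. If $s\in\{0,1\}$ and*
$$n\ge n_*,\qquad C_*n^{2d}\le M\le n^\gamma,\tag{16}$$
*then there are $A\in\mathcal A_{n,M}$ and a smooth function $f$ with $\|f\|_{C^m(K)}\le1$ and $|f|_0\lesssim n^{-m}$ such that*
$$|f-\mathcal L_{A,s}f|_r\gtrsim\kappa_n\sqrt M\,n^{2r-s-m},\qquad r=0,1.$$
*For $r=1$, an error of this size occurs at a point near which $f$ vanishes.*

*Proof.* Let $L=\lceil2d\gamma\rceil$. We shall fix, in this order, a small $\varepsilon$, a number $\lambda\in(0,1]$ with $C_\varepsilon\lambda\le\varepsilon$, a large $C_*\ge\varepsilon^{-2}$, and a large $n_*$. Here $C_\varepsilon$ is the constant of Lemma 7(a). Until the last line of the proof, the implied constants do not depend on these four choices.

Let $J$ be the largest integer with
$$R=n^{3/4}J^{2L}\le\lambda\kappa_n\sqrt M .$$
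By (4) and (16), $\sqrt{C_*}\,n\lesssim\kappa_n\sqrt M\lesssim n^{\gamma/2}$. Hence $L<J\le n^{1/(8d)}$ for large $n$, and
$$R\asymp\lambda\kappa_n\sqrt M\lesssim\sqrt M.\tag{17}$$
Take $u$, $w$, $f_*$ and $U$ from Section 3.

*The sampling set.* We first allow repeated points. Let $\tau_l$ and $\omega_l>0$ be the nodes and weights of the $(n+1)$-point Gauss–Legendre rule on $I$. By (12), there is a constant $c>0$ with $c(\sum_j\mu_j+\sum_l\omega_l)\le\frac12$.

Form $A$ from $A_0$ by adding $\lceil cM\mu_j\rceil$ copies of each $x_{y_j}$ and $\lceil cM\omega_l\rceil$ copies of each $x_{\tau_l}$. This uses at most $|A_0|+M/2+2n+1$ points, which is at most $M$ if $C_*$ is large. Add copies of $x_{1/2}$ until there are exactly $M$ points.

*The fit is close to $U$.* By Lemma 7,
$$\|f_*-U\|_{A,s}^2\lesssim n^{2s}\Big(n^{2d}+\frac{C_\varepsilon^2R^2}{\kappa_n^2}+\varepsilon^2\sum_j(M\mu_j+1)\frac{G_j^2}j+\varepsilon^2M\Big).$$
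By (9), (12), (17) and the choice of $\lambda$ and $C_*$, the right side is $\lesssim\varepsilon^2n^{2s}M$. The polynomial
$$p=U-\mathcal L_{A,s}f_*=\mathcal L_{A,s}(U-f_*)$$
therefore satisfies $\|p\|_{A,s}^2\lesssim\varepsilon^2n^{2s}M$.

Let $q(t)=\frac{d^s}{dt^s}p(x_t)\in\mathcal P_{1,n-s}$. The quadrature is exact for $q^2$, so
$$\sum_j\mu_jq(y_j)^2+\int_Iq^2\lesssim M^{-1}\|p\|_{A,s}^2\lesssim\varepsilon^2n^{2s}.$$
Put $W=|w(0)|\asymp n^sR$. Lemma 6 gives $|q(0)|+|q(y_1)|\le C\varepsilon W$. Fix $\varepsilon$ so that $C\varepsilon\le\frac18$. Since $w(y_1)=0$, the polynomial
$$Y(t)=\frac{d^s}{dt^s}(\mathcal L_{A,s}f_*)(x_t)=w(t)-q(t)$$
satisfies
$$|Y(0)|>\tfrac34W,\qquad|Y(y_1)|<\tfrac14W.\tag{18}$$

*Distinct points.* The contribution of $A_0$ makes the Gram matrix positive definite, wherever the added points lie. Thus $\mathcal L_{A,s}f_*$ depends continuously on those points. We move them slightly within $K$ so that all $M$ points are distinct and (18) still holds for the new fit. Since $A\supset A_0$, we now have $A\in\mathcal A_{n,M}$.

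*The errors.* The function $f_*$ vanishes near the segment $\{x_t:0\le t\le y_1\}$. We distinguish three cases.

- If $r=s$, evaluation at $x_0$ and (18) give an error $\gtrsim W\asymp n^sR$.
- If $(s,r)=(0,1)$, the mean value theorem on $[0,y_1]$ and (18) give an error $\gtrsim W/y_1\asymp n^2R$.
- If $(s,r)=(1,0)$, the Markov inequality and (18) give $|\mathcal L_{A,1}f_*|_0\gtrsim R/n$. We have $|f_*|_0\lesssim1$ and $R/n\gtrsim\lambda\sqrt{C_*}$. So the error is $\gtrsim R/n$ once $C_*$ is large.

In all cases, $|f_*-\mathcal L_{A,s}f_*|_r\gtrsim n^{2r-s}R$. By (14) and (17), a small constant multiple of $n^{-m}f_*$ has the required properties. ∎

### 4.3 Exact orders and convergence thresholds

Combining Theorems 8 and 9 with Lemma 3 and the results of [10] gives the main result.

**Theorem 10.** *Let $K\subset\mathbb R^d$ be a convex body, $m\ge1$ and $\gamma>2d$. Uniformly in the range (16),*
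$$E_{0,0}\asymp\kappa_n\sqrt M\,n^{-m},\qquad E_{0,1}\asymp\kappa_n\sqrt M\,n^{2-m},\qquad E_{1,1}\asymp\kappa_n\sqrt M\,n^{1-m}.$$
*If $K$ has a vertex, then $\kappa_n\asymp1$; otherwise $\kappa_n\to0$. If $K$ has a vertex and $d\ge3$, then also $E_{1,0}\asymp\sqrt M\,n^{-1-m}$.*

The function in Theorem 9 depends on $n$. The next statement concerns a fixed function.

**Corollary 11.** *Let $m\ge1$ and $(s,r)\ne(1,0)$.*

*(a) If $N_nn^{2r-s-m}$ is bounded, then $|f-\mathcal L_{A_n,s}f|_r\to0$ for every $f\in C^m(K)$ and every sequence $A_n\in\mathcal A_{n,M_n}$ with $M_n\asymp n^{2d}$.*

*(b) If it is unbounded, there are such a sequence and one $f\in C^m(K)$ with $\limsup_n|f-\mathcal L_{A_n,s}f|_r=\infty$.*

*Proof.* In (a), the error operators are uniformly bounded on $C^m(K)$ by Theorem 8. They eventually annihilate each polynomial, and polynomials are dense in $C^m(K)$.

In (b), apply Theorem 9 with $\gamma=2d+1$ and $M_n=\lceil C_*n^{2d}\rceil$. The error operators have unbounded norms, and the uniform boundedness principle supplies $f$. ∎

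**Remark.** On a polytope, convergence for all such functions and sampling sequences holds exactly when

- $m\ge d$, for the $C^0$ error from function values;
- $m\ge d+2$, for the $C^1$ error from function values;
- $m\ge d+1$, for the $C^1$ error from Hermite data.

The sufficient conditions in [1] are the corresponding strict inequalities. They can thus be relaxed to include equality, and no further. If $\partial K$ is $C^2$, the exact conditions are obtained by replacing $d$ with $(d+1)/2$.

## 5 The lower bounds under the exponential map

Let $\mathcal M$ be a Riemannian manifold of positive dimension, smoothly embedded in a Euclidean space, and fix a base point $q_0$. For $F:K\to\mathcal M$ with values near $q_0$, the tangent space method analysed in [1] returns
$$\widehat F=\operatorname{Exp}_{q_0}\big(\mathcal L_{A,s}\operatorname{Log}_{q_0}F\big),$$
where $\mathcal L_{A,s}$ acts componentwise. Derivative errors are measured in the ambient space. Constants may now depend on $\mathcal M$ and $q_0$.

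**Theorem 12.** *Let $d\ge2$, $\gamma>2d$, $m>\gamma/2$ and $s\in\{0,1\}$. For all sufficiently large $n$ and all $M$ as in (16), there are $A\in\mathcal A_{n,M}$ and $F:K\to\mathcal M$ with $\|\operatorname{Log}_{q_0}F\|_{C^m(K)}\le1$ such that*
$$\sup_K\operatorname{dist}_{\mathcal M}(F,\widehat F)\gtrsim\kappa_n\sqrt M\,n^{-s-m},\qquad|F-\widehat F|_1\gtrsim\kappa_n\sqrt M\,n^{2-s-m}.$$

*Proof.* Let $\Gamma$ be a unit-speed geodesic with $\Gamma(0)=q_0$. Choose $\delta>0$ below the injectivity radius at $q_0$ such that $\Gamma$ is minimizing on $[-\delta,\delta]$.

Take $A$ and $f$ from Theorem 9. Since $m>\gamma/2$, Theorem 8 shows that $f$ and $\mathcal L_{A,s}f$ take values in $[-\delta,\delta]$ for large $n$. Put $F=\Gamma\circ f$. By linearity, $\widehat F=\Gamma\circ\mathcal L_{A,s}f$. Hence $\operatorname{dist}_{\mathcal M}(F,\widehat F)=|f-\mathcal L_{A,s}f|$ pointwise, which gives the first bound.

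At a point near which $f$ vanishes,
$$\partial_i(F-\widehat F)=-\Gamma'(\mathcal L_{A,s}f)\,\partial_i\mathcal L_{A,s}f.$$
The ambient length of $\Gamma'$ is bounded below on $[-\delta,\delta]$. The last assertion of Theorem 9 now gives the second bound. ∎

## 6 Conclusion

For large $n$ and $C_*n^{2d}\le M\le n^\gamma$, we have found the exact worst-case order of the three main errors analysed in [1], on every convex body. On a body with a vertex, the fill-distance condition permits no improvement of those bounds beyond constants. On every other body they improve by exactly the factor $\kappa_n$. In all cases, derivative samples reduce the worst-case $C^1$ error by exactly one power of $n$.

Two questions remain. First, the order of the $C^0$ error from Hermite data is determined here only when $d\ge3$ and $K$ has a vertex. On a polygon, our upper and lower bounds differ by $\sqrt{\log n}$. Second, our extremal sets contain tight clusters, so the lower bounds do not apply to Cartesian grids or to sets that also satisfy a separation condition. On a polytope, any improvement in the order of the three main bounds must use a further assumption of this kind.
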